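# The Exact Amplitude Threshold for Controlling a Continuum of Sinusoidal Neuron Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common stimulus often cannot change the order in which neurons of different natural frequencies fire, and this limits its power over a large population. We determine where this limitation ends for the sinusoidal phase model $\dot\theta=\omega+(2/\omega)u\sin\theta$, with $\omega$ ranging over any interval $[a,b]\subset(0,\infty)$ and one input $|u|\le M$. The answer involves an explicit constant $c_*\approx1.296$. If $M>c_*b^2$, every continuous phase profile can be steered uniformly close to every other, up to a common number of cycles. If $M<c_*b^2$, some profiles cannot be approached even in the mean. Neurons that start from a common spike keep their firing order under all inputs exactly when $M\le c_*a^2$. The controls are square waves of slowly varying period, designed by solving an Abel integral equation.

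## I. Introduction

Populations of oscillators that receive a single broadcast signal arise in brain stimulation, circadian entrainment and electrochemistry. Their members differ in natural frequency, and the signal has limited amplitude. A large population is naturally modeled by a continuum of frequencies, and the basic question is which phase patterns the signal can impose on it.

Li, Dasanayake and Ruths [1] showed that one unrestricted input controls the phases of finitely many Theta, SNIPER or sinusoidal neurons with distinct frequencies. For a band of frequencies they proposed an envelope principle. By their Lemma 1, two Theta neurons that start together never cross, so the two extreme neurons confine all the others. They state, without a separate proof, that the same holds for the sinusoidal model with gain $2/\omega$. Non-crossing simplifies design, but it also prevents control of the continuum.

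Control of a continuum is best understood for spins, with two inputs [2], [3] or with one chirped input [4], [5]. The general controllability proofs in [2], [4] cancel the dispersed drift by flipping all spins. This device is unavailable for phase oscillators, since every input acts on the circle by an orientation-preserving map. The ensemble Chow theorem of [6] concerns systems without drift. Work on oscillators has addressed entrainment and phase assignment by weak periodic forcing [7], [8], and densities of identical units [9]. To our knowledge, no continuum of uncoupled phase oscillators with dispersed frequencies has been shown to be controllable by one bounded input.

In this paper, we prove that the sinusoidal model of [1] is such an ensemble, on bands of any width, and we find the exact amplitude required. In particular, the non-crossing statement for this model fails for large inputs. Section II states the results. Section III proves the lower bound, using continuation to complex frequencies in the spirit of Ott and Antonsen [11]. Section IV constructs the controls. Choosing a chirp from a WKB formula is an idea from the design of dielectric mirrors [12]. The main point here is that the chirp can be chosen to cancel the dispersion exactly across the whole band.

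## II. Control of a Continuum of Neuron Oscillators

### A. Phase Model

We consider the sinusoidal model of [1],
$$\dot\theta(t,\omega)=\omega+\frac{2}{\omega}\,u(t)\sin\theta(t,\omega),\qquad \omega\in[a,b],\tag{1}$$
where $0<a<b$. An input is *admissible* if it is measurable and $|u|\le M$. Phases are real numbers, and a neuron spikes when its phase crosses a multiple of $2\pi$. Such crossings are always upward, since $\dot\theta=\omega$ there.

Put $\mu=2M/\omega^2$. When $\mu>1$, write $\mu=\cosh s$ with $s>0$. The input $u\equiv M$ moves the phase from $0$ to $\pi$ in the time
$$\tau(\omega)=\int_0^\pi\frac{d\phi}{\omega+(2M/\omega)\sin\phi}=\frac{2s}{\omega\sinh s}.\tag{2}$$
The gain decreases with $\omega$, so under a strong input the slower neuron may arrive first.

**Lemma 1.** *The function $f(s)=s(3+\cosh 2s)-2\sinh 2s$ has exactly one positive zero $s_*$. With $\mu_*=\cosh s_*$, we have $\tau'(\omega)>0$ when $\mu>\mu_*$, and $\tau'(\omega)=0$ when $\mu=\mu_*$.*

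*Proof.* Since $\omega\,ds/d\omega=-2\coth s$, equation (2) gives
$$\frac{\omega\tau'}{\tau}=\frac{f(s)}{2s\sinh^2 s},\qquad f(s)=\frac12\sum_{k\ge1}\frac{(2k-3)(2s)^{2k+1}}{(2k+1)!}.$$
Hence $f(s)/s^3$ increases strictly from a negative value to $+\infty$. $\square$

Numerically, $s_*\approx1.606$ and $\mu_*\approx2.592$. We set $c_*=\mu_*/2\approx1.296$.

### B. Controllability of the Continuum

A *profile* is a continuous real function on $[a,b]$.

**Definition 1.** The ensemble (1) is *uniformly controllable* if, for all profiles $\theta_0,\theta_d$ and all $\varepsilon>0$, there are an admissible input, a time $t_f$ and an integer $k$ such that the solution with $\theta(0,\cdot)=\theta_0$ satisfies
$$\max_{\omega\in[a,b]}|\theta(t_f,\omega)-\theta_d(\omega)-2\pi k|<\varepsilon .$$
It is *controllable in the mean* if the same holds with the weaker requirement $\int_a^b|e^{i\theta(t_f,\omega)}-e^{i\theta_d(\omega)}|\,d\omega<\varepsilon$.

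**Theorem 1.** *Consider the ensemble (1) with $0<a<b$.*

*(a) If $M>c_*b^2$, it is uniformly controllable. Inputs that take only the values $\pm M$ and switch finitely often suffice.*

*(b) If $M<c_*b^2$, there are a profile $\theta_d$ and a constant $c>0$ such that, starting from $\theta_0\equiv0$,*
$$\int_a^b|e^{i\theta(t,\omega)}-e^{i\theta_d(\omega)}|\,d\omega\ge c$$
*for every admissible input and every $t\ge0$.*

*(c) It is controllable in the mean if and only if $M\ge c_*b^2$.*

We say that an input *preserves the firing order* if, starting from $\theta_0\equiv0$, the following holds for all $k\ge1$ and $a\le\omega_1<\omega_2\le b$: whenever neuron $\omega_1$ has a $k$th spike, neuron $\omega_2$ has its $k$th spike no later.

**Theorem 2.** *Every admissible input preserves the firing order in (1) if and only if $M\le c_*a^2$.*

**Remark 1.** Theorem 2 gives the exact range in which the spike times of the extreme neurons always enclose the others. Above the threshold of Theorem 1, the extreme neurons impose no constraint at all. They can be brought arbitrarily close to a joint spike while an intermediate neuron fires any prescribed number of times more, or fewer, than they do.

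For the band $[1,1.1]$ used in [1], the firing order is guaranteed up to $M\approx1.30$, and the whole band is uniformly controllable for $M\ge1.57$. Both values lie below the bound $2.5$ used in another sinusoidal example there.

## III. Limits of Control Below the Threshold

### A. A Barrier for the Frequency Sensitivity

For a $C^1$ function $G$, define
$$\mathcal E_G(\theta,w)=1-w\sin\theta+wG(\theta)\cos\theta-G'(\theta)(1+w\sin\theta).$$
Let $w=2u/\omega^2$ and $\Delta=\omega\,\partial_\omega\theta-G(\theta)$. Differentiating (1) with respect to $\omega$ gives
$$\dot\Delta=\omega\big[\mathcal E_G(\theta,w)+w\Delta\cos\theta\big].\tag{3}$$

**Lemma 2.** *There is a $\pi$-periodic $C^1$ function $\Gamma$ with $\Gamma(0)=0$ such that*
$$\mathcal E_\Gamma(\theta,w)\ge\frac{\mu_*-|w|}{1+\mu_*}\,|\sin\theta|\qquad\text{for all }\theta\text{ and all }|w|\le\mu_* .$$

*Proof.* On $[0,\pi]$ put
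$$\Gamma(\theta)=(1+\mu_*\sin\theta)\int_0^\theta\frac{1-\mu_*\sin\phi}{(1+\mu_*\sin\phi)^2}\,d\phi .$$
By (2), the integral over $[0,\pi]$ equals $-\omega^2\tau'(\omega)$ at $\mu=\mu_*$, which is zero. Thus $\Gamma(0)=\Gamma(\pi)=0$ and $\Gamma'(0)=\Gamma'(\pi)=1$, so the $\pi$-periodic extension is $C^1$. Also $\Gamma(\pi-\theta)=-\Gamma(\theta)$. Since $\mathcal E_\Gamma(\theta+\pi,-w)=\mathcal E_\Gamma(\theta,w)$, it suffices to consider $\theta\in[0,\pi]$.

There $\mathcal E_\Gamma(\theta,\mu_*)=0$ by direct differentiation. As $\mathcal E_\Gamma$ is affine in $w$,
$$\mathcal E_\Gamma(\theta,w)=\Big(1-\frac w{\mu_*}\Big)(1-\Gamma'),\qquad 1-\Gamma'=\frac{\mu_*(2\sin\theta-\Gamma\cos\theta)}{1+\mu_*\sin\theta}.$$
On $[0,\pi/2]$ we have $1-\mu_*\sin\phi\le\cos\phi$. Inserting this in the definition of $\Gamma$ gives $\Gamma(\theta)\le\sin\theta$, and hence $\Gamma\cos\theta\le\sin\theta$. By symmetry, the last inequality holds on all of $[0,\pi]$. The stated bound follows. $\square$

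### B. Order of Spikes

*Proof of sufficiency in Theorem 2.* Let $M\le c_*a^2$ and $\omega>a$. Then $|w|\le2M/\omega^2<\mu_*$. Take $G=\Gamma$ in (3). We have $\Delta(0)=0$, and $\mathcal E_\Gamma>0$ except at the isolated times when $\sin\theta=0$. Hence $\Delta(t)>0$ for $t>0$.

It follows that $\partial_\omega\theta>0$ wherever $\theta\in2\pi\mathbb Z$ and $t>0$. The function $\theta(t,\cdot)$ therefore cannot descend to a level $2\pi k$. So $\theta(t,\omega_1)>2\pi k$ implies $\theta(t,\omega_2)>2\pi k$ for $\omega_2>\omega_1$, which is the assertion. $\square$

Necessity is proved in Section IV-D.

### C. An Unreachable Profile

Order alone does not exclude approximation in the mean, because an increasing profile may contain steep steps of height $2\pi$. We therefore extend the barrier to complex frequencies.

*Proof of Theorem 1(b).* Choose $\omega_0\in(a,b)$ with $\mu_0=2M/\omega_0^2<\mu_*$. In the time variable $\omega_0t$, equation (1) becomes
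$$\dot\theta=\nu+\nu^{-1}w\sin\theta,\qquad \nu=\omega/\omega_0,\quad |w|\le\mu_0 .$$
Let $G=(1-\delta)\Gamma$. By Lemma 2, for a sufficiently small fixed $\delta>0$,
$$\mathcal E_G=(1-\delta)\mathcal E_\Gamma+\delta(1-w\sin\theta)\ge\delta\qquad\text{for all }\theta\text{ and }|w|\le\mu_0 .$$

Now let $\nu$ be complex, with $\nu_2=\operatorname{Im}\nu>0$ and $|\nu-1|\le r$. On the curve $\operatorname{Im}\theta=\nu_2G(\operatorname{Re}\theta)$, expanding the equation gives
$$\frac{d}{dt}\big[\operatorname{Im}\theta-\nu_2G(\operatorname{Re}\theta)\big]=\nu_2\big[\mathcal E_G(\operatorname{Re}\theta,w)+O(r)\big],$$
uniformly in $\theta$ and $w$. Fix $r$ so small that the right side is positive and $\omega_0[1-r,1+r]\subset[a,b]$.

The function $\zeta=e^{i\theta}$ solves the Riccati equation
$$\dot\zeta=i\nu\zeta+\frac{w}{2\nu}(\zeta^2-1),\qquad\zeta(0)=1 .$$
We have just shown that the compact region $|\zeta|\le e^{-\nu_2G(\arg\zeta)}$ is forward invariant. It contains $\zeta=1$, because $G(0)=0$. Therefore $\zeta(t,\cdot)$ is holomorphic in the half-disc $\Omega=\{|\nu-1|<r,\ \nu_2>0\}$ and continuous on its closure. It is bounded there by a constant independent of $t$ and of the input.

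Choose disjoint closed intervals $I_+,I_-$ of positive length in the diameter of $\Omega$. Let $\theta_d$ be a profile equal to $0$ on $\omega_0I_+$ and to $\pi$ on $\omega_0I_-$. Fix $\nu_0\in\Omega$, and let $\varpi$ be harmonic measure at $\nu_0$. By subharmonicity,
$$\log|\zeta(t,\nu_0)\mp1|\le\int_{\partial\Omega}\log|\zeta(t,\cdot)\mp1|\,d\varpi .$$

Suppose that the mean error tends to zero along a sequence of inputs and times. Then $\zeta\to\pm1$ in $\varpi$-measure on $I_\pm$. Both intervals have positive harmonic measure, and the integrands are uniformly bounded above. Both right sides therefore tend to $-\infty$. Thus $\zeta(t,\nu_0)$ tends to both $1$ and $-1$, a contradiction. $\square$

## IV. Synthesis of Controls Above the Threshold

Assume $M>c_*b^2$. Fix $a_0\in(0,a)$ and $b_1>b$ with $M>c_*b_1^2$. On $[a_0,b_1]$ we then have $\mu>\mu_*$ and $\tau'>0$.

### A. Square-Wave Inputs

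As with all first-harmonic phase models, (1) is the projection of a linear system [10]. Let
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad H=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad X_u=\frac\omega2J+\frac u\omega H .$$
If $\dot y=X_uy$, then twice the polar angle of $y$ solves (1). Note that $X_{-M}=JX_MJ^{-1}$, and that $X_M^2=\kappa^2I$ with $\kappa=\frac\omega2\sinh s$. It follows that
$$h(T):=J^{-1}e^{TX_M}=\begin{pmatrix}p&B\\-(1-p^2)/B&p\end{pmatrix},\tag{4}$$
where
$$p=\frac{\sinh\kappa T}{\sinh s},\qquad B=\cosh\kappa T+\mu p>0 .$$

Apply the values $M,-M,M,\dots$ for durations $T_1,\dots,T_n$. The resulting propagator is $J^nh(T_n)\cdots h(T_1)$. For even $n$, the factor $J^n=\pm I$ does not affect phases modulo $2\pi$.

By (2), $p=1$ exactly when $T=\tau(\omega)$. For $T\ge\tau(\omega)$, the matrix $h$ has nonnegative entries and maps the arc $0\le\theta\le\pi$ into itself, so the neuron is locked to the wave. For $T<\tau(\omega)$, it is conjugate to a rotation through the angle $-\alpha$, where
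$$\alpha(T,\omega)=\arccos p(T,\omega).$$
The function $(\arccos p)^2$ is analytic with a simple zero at $p=1$, and $\partial_Tp>0$. Hence $\alpha=\sqrt{\tau(\omega)-T}\,A$, with $A$ smooth and positive for $0\le T\le\tau(\omega)$.

**Lemma 3.** *For $\omega\in[a_0,b_1]$ and $0<T<\tau(\omega)$, we have $\partial_\omega^2\alpha<0$. For small $T>0$, we also have $\partial_\omega\alpha<0$.*

*Proof.* With $K=\kappa^2=M^2/\omega^2-\omega^2/4>0$,
$$p=\frac12\sum_{k\ge0}\frac{\omega K^k\,T^{2k+1}}{(2k+1)!}.$$
Here $(\omega K)''=\frac\omega2(\mu^2-3)>0$, since $\mu_*^2>3$. For $k\ge1$,
$$(\omega K^k)''=kK^{k-1}(\omega K)''+k(k-1)\,\omega K^{k-2}(K')^2>0 .$$
So $\partial_\omega^2p>0$. As $\arccos$ is decreasing and concave on $[0,1)$, the first claim follows. The second follows from $\partial_\omega p=T/2+O(T^3)$. $\square$

### B. Slowly Chirped Square Waves

We begin with long pulses, which lock every neuron, and shorten them gradually. Neuron $\omega$ is released when the pulse length passes $\tau(\omega)$. After that it accumulates the angle $\alpha$ on each pulse. For a smooth function $\rho$ on $[0,\tau(b_1)]$, define
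$$\Phi[\rho](\omega)=\int_0^{\tau(\omega)}\rho(T)\,\alpha(T,\omega)\,dT .$$
The substitution $T=v\tau(\omega)$ shows that $\Phi[\rho]$ is smooth on $[a_0,b_1]$.

Fix $T_+\in(\tau(b),\tau(b_1))$. Let $\rho$ and $\sigma$ be smooth, with $\rho>0$ on $[0,T_+]$, and let $N$ be a large real number. Let $n$ be the largest even integer not exceeding $\int_0^{T_+}(N\rho+\sigma)\,dT$. Define $T_1>\dots>T_n>0$ by
$$\int_0^{T_j}(N\rho+\sigma)\,dT=n+\tfrac12-j .\tag{5}$$
Thus $N\rho+\sigma$ is the number of pulses per unit of pulse length.

**Proposition 1.** *Apply the value $(-1)^{j-1}M$ for time $T_j$, for $j=1,\dots,n$. As $N\to\infty$, the final phase satisfies*
$$\theta=\frac\pi2-2N\Phi[\rho](\omega)-2\Phi[\sigma](\omega)+o(1)\pmod{2\pi},$$
*uniformly over $\omega\in[a,b]$ and over initial phases in $[0,\pi]$.*

*Proof.* See Appendix A. $\square$

### C. Design of the Chirp

We shall make $\Phi[\rho]$ constant on $[a,b]$, and then use $\sigma$ to set the target. The first step is a standard inversion.

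**Lemma 4.** *Let $F$ be smooth on $[a_0,b_1]$ and zero near $a_0$. There is a smooth $\sigma$, vanishing on $[0,\tau(a_0)]$, with $\Phi[\sigma]=F$.*

*Proof.* See Appendix B. $\square$

Since $\rho$ counts pulses, it must be positive, and inversion alone does not guarantee this. Positivity comes from the concavity in Lemma 3.

**Proposition 2.** *There is a smooth $\rho$, positive on $[0,\tau(b_1))$, such that $\Phi[\rho]$ is constant on $[a,b]$.*

*Proof.* We first find a smooth $\rho_0>0$ with
$$\Phi[\rho_0]'(a_0)<0<\Phi[\rho_0]''(a_0).\tag{6}$$
For any smooth $\rho$, we have $\Phi[\rho]'=\int_0^{\tau}\rho\,\partial_\omega\alpha\,dT$. By Lemma 3, the first inequality holds if $\rho_0$ is $1$ plus a large bump supported near $T=0$.

To obtain the second, add $e^{\lambda(T-t_0)}$, where $t_0=\tau(a_0)$. In the variable $t=\tau(\omega)$, this term contributes $e^{\lambda(t-t_0)}R_\lambda(t)$ to $\Phi$, where
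$$R_\lambda(t)=\int_0^t\sqrt r\,A(t-r,t)\,e^{-\lambda r}\,dr .$$
At $t_0$, the value $R_\lambda$ lies between positive multiples of $\lambda^{-3/2}$, and $R_\lambda',R_\lambda''=O(\lambda^{-3/2})$. The added term thus changes $\Phi'(a_0)$ by $O(\lambda^{-1/2})$, and it increases $\Phi''(a_0)$ by at least a positive multiple of $\lambda^{1/2}$. Hence (6) holds for large $\lambda$.

By (6), there is a smooth convex function $F$ on $[a_0,b_1]$ that equals $\Phi[\rho_0]$ near $a_0$ and is constant on $[a,b_1]$. Apply Lemma 4 to $F-\Phi[\rho_0]$. This gives a smooth $\rho$ with $\Phi[\rho]=F$ and $\rho=\rho_0$ on $[0,t_0]$.

Suppose that $\rho$ has a first zero $t_*=\tau(\omega_*)$ with $a_0<\omega_*<b_1$. Then $\rho(T)=O(|T-t_*|)$, while $\partial_\omega\alpha=O((\tau-T)^{-1/2})$. For $\omega\downarrow\omega_*$, it follows that
$$F'(\omega)-F'(\omega_*)=\int_0^{t_*}\rho(T)\big[\partial_\omega\alpha(T,\omega)-\partial_\omega\alpha(T,\omega_*)\big]dT+O\big((\omega-\omega_*)^{3/2}\big).$$
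The integrand is nonpositive by Lemma 3. Dividing by $\omega-\omega_*$ and using Fatou's lemma gives
$$F''(\omega_*)\le\int_0^{t_*}\rho(T)\,\partial_\omega^2\alpha(T,\omega_*)\,dT<0 .$$
This contradicts the convexity of $F$. $\square$

### D. Steering Between Arbitrary Profiles

*Proof of Theorem 1(a).* We first show how to write a profile, and then how to erase one.

*Writing.* Take $\rho$ from Proposition 2, and let $\Phi_0>0$ be the value of $\Phi[\rho]$ on $[a,b]$. Given a smooth profile $\varphi$, extend $\pi/4-\varphi/2$ smoothly to $[a_0,b_1]$ so that it vanishes near $a_0$. Lemma 4 gives $\sigma$ with $\Phi[\sigma]=\pi/4-\varphi/2$ on $[a,b]$.

Let $N\to\infty$ through integer multiples of $\pi/\Phi_0$. By Proposition 1, the input sends the whole arc $[0,\pi]$ to $\varphi(\omega)+o(1)$ modulo $2\pi$, uniformly in $\omega$. By uniform approximation, any continuous profile can be written in this way to any accuracy.

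*Erasing.* Choose a writing input $u$ on $[0,t_1]$ whose circle map $W_\omega$ sends $[0,\pi]$ to within distance $1$ of $\pi-\theta_0(\omega)$ for every $\omega$. If $\theta(t)$ solves (1) with input $u(t)$, then $-\theta(t_1-t)$ solves (1) with input $-u(t_1-t)$. The circle map of this reversed input is therefore
$$\vartheta\mapsto-W_\omega^{-1}(-\vartheta).$$
The point $-\theta_0(\omega)$ is antipodal to $\pi-\theta_0(\omega)$, so it lies outside $W_\omega([0,\pi])$. Hence $W_\omega^{-1}(-\theta_0(\omega))\in(\pi,2\pi)$. The reversed input thus sends $\theta_0(\omega)$ into $(0,\pi)$, modulo $2\pi$, for every $\omega$.

Now erase $\theta_0$ and write $\theta_d$ to accuracy $\varepsilon<\pi$. The function $\theta(t_f,\cdot)-\theta_d$ is continuous and everywhere within $\varepsilon$ of $2\pi\mathbb Z$. It is therefore within $\varepsilon$ of a single value $2\pi k$. $\square$

*Proof of Theorem 1(c).* Necessity is part (b). If $M\ge c_*b^2$, apply part (a) on $[a,b-\delta]$. The remaining frequencies contribute at most $2\delta$ to the mean error, and $\delta>0$ is arbitrary. $\square$

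*Proof of necessity in Theorem 2.* If $M>c_*a^2$, choose $b'\in(a,b]$ with $M>c_*b'^2$. Apply Theorem 1(a) on $[a,b']$, with $\theta_0\equiv0$ and a target satisfying $\theta_d(a)=3\pi$ and $\theta_d(b')=\pi$. At the final time, neuron $a$ has spiked once more than neuron $b'$. $\square$

## V. Conclusion

We have found the exact amplitude threshold for controlling a continuum of sinusoidal neurons with one input. It equals $c_*b^2$ and does not depend on the width of the band. Below it, an invariant region at complex frequencies excludes some profiles for all time. Above it, two chirped square waves connect any two continuous profiles to any accuracy. The same constant determines when the firing order is guaranteed.

At the single value $M=c_*b^2$, we have proved controllability in the mean but have not decided uniform controllability. The control time grows with the required accuracy, and we have not optimized it. The results concern the phase model (1) with gain $2/\omega$. The threshold lies outside the weak-forcing regime, so they do not transfer automatically to a conductance-based neuron. Finding the corresponding thresholds for other gains, and for phase response curves with higher harmonics, is a natural next problem.

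## Appendix A. Passage Through the Release Point

We prove Proposition 1. This is a turning-point problem for a difference equation (see [13] for the general theory), and we give the estimates in full. All constants are uniform in $\omega\in[a,b]$ and in the initial phase.

**Notation.** Replace $j$ in (5) by a real variable $x\in[\frac12,n+\frac12]$, and call the solution $T(x)$. Then $-T'\asymp N^{-1}$ and $T^{(k)}=O(N^{-k})$. Define $x_0$ by $T(x_0)=\tau(\omega)$, and put $m=x-x_0$. The point $x_0$ is at distance comparable to $N$ from both ends of the interval.

Regard $p$, $B$ and $\alpha$ as functions of $x$. Then
$$1-p^2=\frac mN\,Q(x),$$
where $Q,B\asymp1$ and their $k$th derivatives are $O(N^{-k})$. Set
$$\eta=(Q(x_0)/N)^{1/3},\qquad \xi=\eta m .$$
Let $y_{j+1}=h(T_j)y_j$, where $y_1$ has polar angle in $[0,\pi/2]$. We fix a large $\Xi$, then a large $L$, and finally let $N\to\infty$.

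**1) Before and near release.** While $j\le x_0$, the matrices (4) are nonnegative, so $y_j$ stays in the closed first quadrant.

For $-L\le\xi\le\Xi+1$, we have
$$1-p^2=\eta^2\xi+O(\eta^4),\qquad p=1+O(\eta^2),\qquad B=B(x_0)+O(\eta^2).$$
Let $Y$ be the first component of $y$, and let $V$ be the second component multiplied by $B(x_0)/\eta$. In these coordinates, each step is
$$I+\eta\begin{pmatrix}0&1\\-\xi_j&0\end{pmatrix}+O(\eta^2).$$
This is an Euler scheme for $Y''+\xi Y=0$ with $V=Y'$. Its propagator from $-L$ to $\Xi$ converges to that of the differential equation.

Write a nonzero solution as $c_1\mathrm{Ai}(-\xi)+c_2\mathrm{Bi}(-\xi)$. The conditions $Y,V\ge0$ at $\xi=-L$ imply $c_1>0$ and
$$-\frac{\mathrm{Ai}(L)}{\mathrm{Bi}(L)}\le\frac{c_2}{c_1}\le\frac{|\mathrm{Ai}'(L)|}{\mathrm{Bi}'(L)} .$$
Both bounds tend to zero as $L\to\infty$. Moreover, by [15, §9.7],
$$\Big(\mathrm{Ai}(-\xi),\,-\frac{\mathrm{Ai}'(-\xi)}{\sqrt\xi}\Big)=\frac{(\cos\gamma,-\sin\gamma)+O(\xi^{-3/2})}{\sqrt\pi\,\xi^{1/4}},\qquad\gamma=\frac23\xi^{3/2}-\frac\pi4 .$$

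For $x>x_0$, put $d=\sin\alpha/B$ and $D=\operatorname{diag}(1,d)$, so that $h=De^{-\alpha J}D^{-1}$. Let $\psi_j$ be the polar angle of $D_j^{-1}y_j$, and let $j_1$ be the first index with $\xi_{j_1}\ge\Xi$. At that index,
$$D^{-1}y=\big(Y,(1+o(1))V/\sqrt\Xi\big).$$
Also $\sum_{x_0<j<j_1}\alpha_j\to\frac23\Xi^{3/2}$, since $\alpha_j=\eta\sqrt{\xi_j}\,(1+o(1))$ in this range. Taking $L$ large in terms of $\Xi$, we obtain
$$\psi_{j_1}=\frac\pi4-\sum_{x_0<j<j_1}\alpha_j+O(\Xi^{-3/2})+o(1)\pmod\pi .\tag{7}$$

**2) After release.** For $m\ge1$, the factorization of $1-p^2$ and the bound $m=O(N)$ give, for $k=1,2$,
$$\sin\alpha\asymp\sqrt{m/N},\qquad \alpha^{(k)}=O(N^{-1/2}m^{1/2-k}),\qquad(\log d)^{(k)}=O(m^{-k}).\tag{8}$$

Put $\chi_j=\psi_j-\alpha_j$ and $\delta_j=\log(d_{j+1}/d_j)$. Then $\chi_j$ is the polar angle of $D_j^{-1}y_{j+1}$. Passing from $D_j$ to $D_{j+1}$ multiplies the second coordinate by $e^{-\delta_j}$. Hence
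$$\chi_{j+1}=\chi_j-\alpha_{j+1}-\tfrac12\delta_j\sin2\chi_j+O(m_j^{-2}).\tag{9}$$

To sum the oscillating term, let $C_j=\cos(2\chi_j+\alpha_j)$ and $\beta_j=\delta_j/(2\sin\alpha_j)$. By (8) and (9),
$$C_{j+1}-C_j=2\sin\alpha_j\sin2\chi_j+O(m_j^{-1}),$$
$$\beta_j=O(N^{1/2}m_j^{-3/2}),\qquad\beta_{j+1}-\beta_j=O(N^{1/2}m_j^{-5/2}).$$
Since $m_{j_1}\asymp\Xi N^{1/3}$, summation by parts yields
$$\sum_{j=j_1}^{n-1}\delta_j\sin2\chi_j=\sum_{j=j_1}^{n-1}\beta_j\big(C_{j+1}-C_j+O(m_j^{-1})\big)=O(N^{1/2}m_{j_1}^{-3/2})=O(\Xi^{-3/2}),$$
with a constant independent of $\Xi$. Summing (9) and using (7), we get
$$\chi_n=\frac\pi4-\sum_{x_0<j\le n}\alpha_j+O(\Xi^{-3/2})+o(1)\pmod\pi .$$

**3) The final phase.** Since $T_n=O(N^{-1})$, we have $D_n=I+O(N^{-1})$. The final phase is therefore $2\chi_n+o(1)$.

By (8), the midpoint rule has error $O(N^{-1/2}m_j^{-3/2})$ on the cell centered at $j$. The cells next to $x_0$ contribute $O(N^{-1/2})$. Thus
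$$\sum_{x_0<j\le n}\alpha_j=\int_{x_0}^{n+1/2}\alpha\,dx+O(N^{-1/2})=N\Phi[\rho]+\Phi[\sigma]+O(N^{-1/2}).$$
As $\Xi$ is arbitrary, Proposition 1 follows. $\square$

## Appendix B. Inversion of the Abel Equation

We prove Lemma 4 by the classical reduction to an equation of the second kind [14]. Since $\tau'>0$, we may use $t=\tau(\omega)$ as the variable. With $t_0=\tau(a_0)$, the equation is
$$\int_{t_0}^t\sigma(T)\sqrt{t-T}\,A(T,t)\,dT=F(t).$$
Multiply by $(x-t)^{-1/2}$ and integrate over $t\in[t_0,x]$. This operation is injective on continuous functions, and it gives
$$\int_{t_0}^x(x-T)\Lambda(T,x)\,\sigma(T)\,dT=F_1(x),$$
where
$$F_1(x)=\int_{t_0}^x\frac{F(t)\,dt}{\sqrt{x-t}},\qquad\Lambda(T,x)=\int_0^1\sqrt{\frac v{1-v}}\,A\big(T,T+v(x-T)\big)\,dv .$$
The kernel $\Lambda$ is smooth and positive. The function $F_1$ is smooth and vanishes near $t_0$. Differentiating twice gives the equivalent equation
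$$\Lambda(x,x)\sigma(x)+\int_{t_0}^x\partial_x^2\big[(x-T)\Lambda(T,x)\big]\sigma(T)\,dT=F_1''(x).$$
This Volterra equation of the second kind has a unique continuous solution. The solution is smooth, as repeated differentiation shows, and it vanishes near $t_0$. Extending it by zero to $[0,t_0]$ completes the proof. $\square$
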